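\documentclass[aps,pre,reprint,amssymb]{revtex4-1}
\usepackage{amsmath,amsthm,bm}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{In-phase synchronization of weakly coupled oscillators by delayed feedback controllers that see only their own oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed feedback with well tuned delays can hold nearly identical oscillators in phase far below the locking threshold. We determine when the tuning can be done by identical controllers that have no links and no common clock, each seeing only the phase of its own oscillator. The network is strongly connected, and its attractive diffusive coupling is known only to lie in a given closed class. In the phase model there is exactly one obstruction: shifting the phase origins of the oscillators may turn the coupling into a member of the same class. For a compact class, the success probabilities that can be guaranteed for every prescribed accuracy and parameter bound have supremum $1/m$, where $m$ is the largest number of such shifts. A randomized rule approaches this value from all initial phases and stops in finite time, with constant delays near those of minimal control power. The rule also works for the full delay equations if coupling and detunings are small enough, the feedback keeps the cycle stable, and two nondegeneracy conditions hold. In the error-free phase model no parameter bounds are needed: one rule synchronizes every network of the class that has no nontrivial shift, almost surely and outside a set of times of density zero. This covers almost every network on an undirected graph without bridges, when the only further knowledge is that the two coupling functions of a link have equal slopes at zero.
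\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators with different natural frequencies lock only when the coupling exceeds a threshold, and even then their phases differ~\cite{pikov,kura}. When the oscillators are to provide a common time frame, the phases themselves must coincide. With weak coupling such in-phase synchronization requires control.

Delayed feedback~\cite{pyr92} suits this task because it treats an oscillator as a black box with one input and one output. Phase reduction for delay equations~\cite{physd12,kot12} shows that a delay close to the period rescales the coupling and shifts the frequency~\cite{nov15}. Novi\v{c}enko and Ratas~\cite{NR} described the delays that make the in-phase state a stable solution and singled out those of least power. They also proposed to find the delays by gradient descent, building on Ref.~\cite{pyr11}. Their feedback force is local, but their tuning law is not: it uses the outputs of the whole network and the pseudo-inverse of its Laplacian. It also needs a guessed sign, and its convergence from distant states was observed only numerically.

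Global convergence has been proved for other controllers. Mallada, Freeman and Tang~\cite{mallada} obtained almost global phase synchronization of heterogeneous oscillators on connected graphs of bounded size, and Mariano \textit{et al.}~\cite{mariano} gave hybrid rules with global convergence. In both works a controller receives the phases of its neighbors and the coupling law is designed. In Ref.~\cite{nov15} nothing is exchanged, but the delays are set from the natural periods, which cannot be measured directly while the oscillators are coupled.

This leaves a basic question. Controllers that can read each other's outputs could simply add a strong coupling of their own. Local feedback is needed most when they cannot. Can the delays then be tuned at all? A controller sees only the sum of an unknown natural frequency and an unknown coupling force, measured against an imperfect clock. In a locked state this sum says nothing about the phase differences.

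We answer the question for the phase model of strongly connected networks with attractive diffusive coupling. The prior knowledge may be any closed class of couplings, and each link may have its own coupling function. Theorem~\ref{th1} gives the optimal success probability for compact classes with known parameter bounds. Theorem~\ref{th2} removes the bounds when there are no errors, at the price of ever rarer interruptions. Theorem~\ref{th3} carries the rule of Theorem~\ref{th1} over to the delay equations, for small coupling and a stable, nondegenerate controlled cycle.

Several ingredients have a history. The controllers signal through the controlled system, an old idea in decentralized control~\cite{kobayashi} that was recently developed for linear plants in Ref.~\cite{chen}. Collisions are avoided by random timing~\cite{abramson}, and coupling functions are read from frequency variations, as in Ref.~\cite{miyazaki}. Our upper bound is a shifting argument of the kind used for clock synchronization~\cite{lundelius,freris}. Node-wise shifts also appear in the theory of delay networks~\cite{luecken}. The new point is that these shifts are the only obstruction, although no channel is provided and the coupling is unknown.

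Section~\ref{sec_model} contains the theory. The model is introduced in subsection~\ref{sub_model}. The theorems are stated in subsection~\ref{sub_inph}, where their negative parts are proved. The rule is constructed in subsections~\ref{sub_force}--\ref{sub_select}. Section~\ref{sec_ex} evaluates the criterion for two classes of networks, and section~\ref{sec_concl} concludes. The Appendix justifies the phase reduction.

\section{Model description\label{sec_model}}

\subsection{Weakly coupled oscillators under self-tuned delayed feedback\label{sub_model}}

As in Ref.~\cite{NR}, consider $N\ge2$ oscillators
\begin{subequations}\label{full}
\begin{align}
\dot{\mathbf x}_i&=\mathbf f(\mathbf x_i,u_i)+\varepsilon\mathbf p_i(\mathbf x_i,u_i)+\varepsilon\sum_{j\ne i}\mathbf G_{ij}(\mathbf x_j,\mathbf x_i),\\
u_i&=K\left[s_i(t-\tau_i(t))-s_i(t)\right],\qquad s_i=g(\mathbf x_i).
\end{align}
\end{subequations}
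All functions are smooth, $u_i$ and $s_i$ are scalars, and $\mathbf G_{ij}(\mathbf x,\mathbf x)=\mathbf 0$. The equation $\dot{\mathbf x}=\mathbf f(\mathbf x,0)$ has an exponentially stable cycle $\bxi$ of period $T=2\pi/\Omega$. Its phase response curve $\mathbf z$ is normalized by $\mathbf z^{\top}\dot\bxi=1$. Put $\mathbf B=D_2\mathbf f(\bxi,0)\nabla g(\bxi)^{\top}$ and
\begin{align}
C&=\int_0^T\mathbf z^{\top}\mathbf B\dot\bxi\,\rmd t,\qquad \alpha=\frac1{1+KC},\nonumber\\
\omega_i&=\frac\Omega T\int_0^T\mathbf z^{\top}\mathbf p_i(\bxi,0)\,\rmd t,\label{coeff}\\
H_{ij}(\chi)&=\frac\Omega T\int_0^T\mathbf z^{\top}(t)\,\mathbf G_{ij}\big(\bxi(t+\chi/\Omega),\bxi(t)\big)\,\rmd t.\nonumber
\end{align}

The controllers know the nominal period $T$ and the scale $\varepsilon$. The clock of controller $i$ runs at an unknown rate $1+\varepsilon\nu_i/\Omega$. The controller chooses a \emph{command} $v_i$ and sets its delay to $T(1+\varepsilon v_i/\Omega)$ on this clock, so that
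\begin{equation}
\tau_i=T+\varepsilon\frac T\Omega(v_i-\nu_i)+O(\varepsilon^2).\label{tau}
\end{equation}
In the slow time $\theta=\varepsilon t$ and the frame rotating with frequency $\Omega$, the phase model is (see the Appendix)
\begin{subequations}\label{phase}
\begin{align}
\frac{\rmd\psi_i}{\rmd\theta}&=\nu_i+\alpha F_i+(\alpha-1)v_i,\\
F_i&=\omega_i-\nu_i+\sum_{j\neq i}H_{ij}(\psi_j-\psi_i).
\end{align}
\end{subequations}
Controller $i$ starts tuning at an unknown time $\theta_i\ge0$, before which $v_i=0$. It knows its local time $r=\theta-\theta_i$ and reads only the advance of its own phase against its own clock,
\begin{equation}
y_i=\psi_i-\psi_i^0,\qquad \psi_i^0(\theta)=\varphi_i+\nu_i(\theta-\theta_i),\label{read}
\end{equation}
where $\varphi_i=\psi_i(\theta_i)$. In system~(\ref{full}) this reading is taken as the increment of the argument of the first Fourier coefficient of $s_i$, computed over the last period on the local clock.

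A \emph{rule} is a causal prescription for $v_i$ in terms of the local time, the readings $y_i$ and private random numbers. It is the same at every node, and must give a unique solution once the random numbers are fixed. By \emph{errors of size $\sigma$} we mean that each reading may be wrong by $\sigma$, and that the integral form of Eq.~(\ref{phase}) may be violated by $\sigma$ on any interval of length at most one. Errors may depend on the past in any way.

An \emph{array} $H=(H_{ij})$ consists of $2\pi$-periodic functions with Lipschitz derivatives. Each entry either vanishes identically or satisfies $H_{ij}(0)=0$ and $H'_{ij}(0)>0$. In the second case $j\to i$ is an edge and $j$ is a \emph{neighbor} of $i$. The resulting directed graph must be strongly connected.

For an integer $M\ge2$, let $\cN_M$ be the set of arrays with $N\le M$ such that, on each edge, $H'_{ij}(0)\ge1/M$, while $|H_{ij}|$, $|H'_{ij}|$ and the Lipschitz constant of $H'_{ij}$ are at most $M$. This set is compact, and uniform and $C^1$ convergence agree on it. A network \emph{obeys the bound} $M$ if
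\begin{equation}
\begin{gathered}
H\in\cN_M,\qquad |\omega_i|,\ |\nu_i|,\ \theta_i\le M,\\
1/M\le\alpha\le M,\qquad|\alpha-1|\ge1/M.
\end{gathered}\label{bound}
\end{equation}
Since $M$ is arbitrary, the detunings may exceed the coupling by any factor. The sign of $KC$ is not known.

Prior knowledge about the coupling is described by a \emph{class} $\cA$. This is a set of arrays, invariant under renumbering of the nodes, such that every $\cA\cap\cN_M$ is closed. A class is \emph{compact} if it lies in some $\cN_M$.

\subsection{In-phase regime and indistinguishable networks\label{sub_inph}}

Let $\Delta(\theta)$ be the largest distance on the circle between two phases. If $\Delta=0$, the coupling vanishes. A common frequency $\omega_{\rm in}$ then requires $v_i=\nu_i+(\omega_{\rm in}-\alpha\omega_i)/(\alpha-1)$. To leading order the control force is proportional to the difference between the common period and $\tau_i$, hence to $\omega_{\rm in}-\omega_i$. Its power is therefore least when $\omega_{\rm in}$ equals the mean $\bar\omega$ of the $\omega_i$, as found in Ref.~\cite{NR}. The corresponding commands and delays are
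\begin{equation}
v_i^*=\nu_i+\frac{\bar\omega-\alpha\omega_i}{\alpha-1},\qquad
\tau_i^*=T_i+\frac{\bar T-T_i}{1-\alpha}.\label{star}
\end{equation}
Here $T_i=T(1-\varepsilon\omega_i/\Omega)+O(\varepsilon^2)$ are the natural periods and $\bar T$ is their mean.

For a vector of angles $d=(d_1,\dots,d_N)$ define
\begin{equation}
\begin{aligned}
H^d_{ij}(\chi)&=H_{ij}(\chi+d_j-d_i)-H_{ij}(d_j-d_i),\\
b_i(d)&=\sum_jH_{ij}(d_j-d_i).
\end{aligned}\label{shift}
\end{equation}
We identify shifts $d$ that differ by a common angle, and set
\begin{equation}
m_\cA(H)=\#\{d:\ H^d\in\cA\},\quad m(\cA)=\sup_{H\in\cA}m_\cA(H).
\end{equation}
The shift $d=0$ always counts. The value $\infty$ is allowed.

\begin{theorem}\label{th1}
Consider model~(\ref{phase}) and a compact class $\cA\subset\cN_{M_0}$. Put $m=m(\cA)$.

(a) Let $m<\infty$, $M\ge M_0$ and $\delta>0$. There are a rule and a number $\sigma>0$ with the following property. Take any network with $H\in\cA$ that obeys the bound $M$, any initial phases and any errors of size $\sigma$. With probability at least $(1-\delta)/m$, for all $\theta\ge6M+6$ the commands are constant and
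\begin{equation}
\Delta(\theta)\le\delta,\qquad|v_i-v_i^*|\le\delta.
\end{equation}
The commands are piecewise constant, with bounded size and a bounded number of switches.

(b) Let $k\le m$ be a positive integer, let $M\ge M_0^2$, and let $\delta$ be small enough. For every rule there is a network with $H\in\cA$, obeying the bound $M$, for which $\limsup\Delta\le\delta$ has probability at most $1/k$, even without errors.
\end{theorem}

Thus the optimal guarantee is $1/m$, and reliable tuning is possible exactly when $m=1$. The next theorem treats the networks of a class one by one. Its rule is given no bound on the size, the coupling, the frequencies or the starting times.

\begin{theorem}\label{th2}
Consider model~(\ref{phase}) without errors, with $\alpha>0$ and $\alpha\ne1$. For every class $\cA$ there is one rule with the following property. For every network with $H\in\cA$ and $m_\cA(H)=1$, and all initial phases, almost surely $\Delta\to0$ and $v_i\to v_i^*$ as $\theta\to\infty$ outside a set of density zero. If $H,H^d\in\cA$ with $d\ne0$, no rule does this for all networks with these two arrays.
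\end{theorem}

\begin{theorem}\label{th3}
In system~(\ref{full}) assume that $KC>-1$, that $KC\neq0$, and that $g(\bxi)$ has a nonzero first Fourier coefficient. Assume that $\bxi$ remains stable under the feedback with $\varepsilon=0$ and $\tau=T$: its Floquet multiplier $1$ is algebraically simple and all others lie inside the unit circle. Let the reduced network satisfy the hypotheses of Theorem~\ref{th1}(a), and apply that rule. Let the initial histories lie within $O(\varepsilon)$ of the cycle in the $C^1$ norm, with arbitrary phases.

For all small enough $\varepsilon$, with probability at least $(1-\delta)/m$, for all $t\ge(6M+7)/\varepsilon$ the delays are constant and
\begin{equation}
|\mathbf x_i(t)-\mathbf x_j(t)|\le c\,\delta,\qquad|\tau_i-\tau_i^*|\le c\,\delta\varepsilon,
\end{equation}
where $c$ depends only on $\bxi$.
\end{theorem}

By continuity of the multipliers, the stability assumption holds for all small $K$. It cannot hold for $KC<-1$~\cite{hooton}.

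\begin{proof}[Proof of the negative statements]
Given a network and a shift with $H^d\in\cA$, form its \emph{twin}. The twin has the array $H^d$, the frequencies $\omega_i+b_i(d)$, the initial phases $\psi_i(0)-d_i$, and the same $\nu_i$, $\theta_i$ and $\alpha$. By Eq.~(\ref{shift}), its forces $F_i$ at the phases $\psi-d$ equal the original forces at $\psi$. Give both networks the same random numbers. Then they produce the same readings and commands, and the phases of the twin are $\psi(\theta)-d$ at all times.

Take $k$ distinct shifts with $H^d\in\cA$. If $\delta$ is small enough, at most one of the $k$ twins has $\Delta\le2\delta$ at any given time. Their success events are therefore disjoint, in the sense of either theorem, and one has probability at most $1/k$. For Theorem~\ref{th1}(b), start from $\omega_i=\nu_i=\theta_i=0$ and $\alpha=2$. All twins then obey the bound $M_0^2$.
\end{proof}

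Two remarks explain the form of the rule constructed below. First, randomness is needed. On a symmetric ring of identical units started together from $\psi_i=2\pi i/N$, deterministic controllers all act alike and the twist never changes. Second, the controllers cannot just watch a locked state. Replacing $\psi_i$ by $\psi_i+d_i$ and $\omega_i$ by $\omega_i-b_i(d)$ turns an in-phase state into an out-of-phase state with the same array, commands and readings.

\subsection{Local measurement of the coupling force\label{sub_force}}

From now on the network obeys the bound $M$. The first step lets each controller steer its own phase and measure the force $F_i$.

\begin{lemma}\label{l1}
For any $\Lambda,\zeta>0$ there are a sampled feedback with bounded commands and a number $\sigma>0$ with the following property. Let each node choose, one sampling step ahead, a $\Lambda$-Lipschitz reference $\rho_i(r)$ that vanishes for $r\le1$. Under errors of size $\sigma$, we have $|y_i-\rho_i|\le\zeta$ while the feedback runs. From $r=1$ on, the node also has estimates with $|\hat F_i-F_i|\le\zeta$ and $|\hat\alpha_i-\alpha|\le\zeta$. Nodes may leave the feedback and use constant commands within any prescribed bound.
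\end{lemma}

\begin{proof}
We have $|F_i|\le F_*=2M+M^2$. Put $E=2MF_*+M+1$. Clip all commands to $[-V,V]$, where $V\ge2M(\Lambda+E)$ also exceeds the prescribed bound. Let $\kappa$ be the sampling step, and let $\sigma\le\kappa^2$. The constants in $O(\cdot)$ depend on $M$ and $V$ only.

Over a few steps all phases, and hence all forces, change by $O(\kappa)$. The readings $Y_n$ and commands $v_n$ of node $i$ therefore satisfy
\begin{equation}
Y_{n+1}-Y_n=\kappa\left[\alpha F_i+(\alpha-1)v_n\right]+O(\kappa^2).\label{incr}
\end{equation}
Use $v_0=0$ and $v_1=1$, and set $\hat\alpha_i=1+(Y_2-2Y_1+Y_0)/\kappa$. Then $\hat\alpha_i=\alpha+O(\kappa)$. During step $n\ge2$ use
\begin{equation*}
v_n=\frac{\rho_i((n+1)\kappa)-Y_n}{(\hat\alpha_i-1)\kappa},
\end{equation*}
\begin{equation*}
\hat F_i=\frac1{\hat\alpha_i}\left[\frac{Y_n-Y_{n-1}}\kappa-(\hat\alpha_i-1)v_{n-1}\right].
\end{equation*}
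Equation~(\ref{incr}) gives $\hat F_i=F_i+O(\kappa)$.

For small $\kappa$ the bound $|Y_n-\rho_i(n\kappa)|\le E\kappa$ holds at $n=2$. If it holds at $n$, then $|v_n|\le2M(\Lambda+E)$, so there is no clipping. By Eq.~(\ref{incr}) the next error is $\kappa\alpha F_i+O(\kappa^2)$, and the bound holds at $n+1$. Thus $y_i-\rho_i=O(\kappa)$ throughout. It remains to take $\kappa$ small.
\end{proof}

Here and below, a node uses $v_i=0$ whenever an instruction is undefined.

\subsection{Exchange of data through the coupling\label{sub_data}}

Put $\ell=1/(4M^3)$. Node $j$ draws a random label from $\{1,\dots,S\}$ and a time $e_j$ uniformly from $[M+2,M+2+\ell]$. When the labels are distinct, we number the nodes in their order. The situation is then described by the point
\begin{equation*}
P=\big(H,(\omega_i,\nu_i,\theta_i,\varphi_i,e_i)_{i\le N}\big),
\end{equation*}
with $\varphi_i$ taken modulo $2\pi$. For $H\in\cA\cap\cN_M$ and parameters as in Eq.~(\ref{bound}), these points form a compact set $\Pi$.

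For each edge $j\to i$ and $k=0,1$, define the \emph{profile}
\begin{equation}
\Phi^k_{ij}(\chi)=\omega_i-\nu_i+\sum_lH_{il}\big(\psi^0_l-\psi^0_i+\delta_{lj}\chi\big).\label{profile}
\end{equation}
Here $\delta_{lj}$ is the Kronecker symbol, and $\psi^0$ is evaluated at time $\theta_j+e_j+k\ell$. The profile is the force on $i$ when $y_j=\chi$ and all other $y_l$ vanish.

The \emph{data} $D(P)$ consist of the graph, the times $e_j$, the differences $\theta_j-\theta_i$ on edges, and the profiles. We compare data in the maximum norm. Data with different graphs are at infinite distance. The map $D$ is continuous on $\Pi$.

\begin{lemma}\label{l2}
For any $\gamma,\delta>0$ there are a procedure and a number $\sigma>0$ with the following property. Under errors of size $\sigma$, with probability at least $1-\delta$, all nodes hold at time $3M+4$ the same finite description of data $\hat D$ with $\|\hat D-D(P)\|\le\gamma$. These data are determined by the history before time $2M+3$. The nodes can also share an integer from a prescribed finite range, drawn by node $1$ at its local time $2M+3$. The accuracy $\zeta$ of Lemma~\ref{l1} may be taken as small as desired.
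\end{lemma}

\begin{proof}
\emph{Packets.} Each node runs the feedback of Lemma~\ref{l1} with $\Lambda=2\pi/w$ and $\sigma\le\zeta\le w$. The small time $w$ is chosen below. The reference is constant except during packets. Node $j$ starts packets at the local times $e_j+k\ell\le3M+4$, $k=0,1,\dots$

A packet has $1+L_1+L_2$ slots of length $10w$, and hence length $\lambda=10w(1+L_1+L_2)$. The reference moves only during the first time $w$ of a slot, and it moves linearly. In the first slot it makes a full turn of $2\pi$. In each of the next $L_1$ slots it advances by $2\pi/L_1$. Each of the last $L_2$ slots carries one bit: a full turn for $1$ and no move for $0$. Between packets all references are thus multiples of $2\pi$.

The numbers $\theta_j+e_j$ are independent and uniform modulo $\ell$. Let $2\lambda\le\ell$. Outside an event of probability at most
\begin{equation}
M^2/S+2M^2\lambda/\ell,\label{coll}
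\end{equation}
the labels are distinct and the starts of any two packets are at least $2\lambda$ apart. We assume this from now on.

\emph{Reception.} On every edge $H_{ij}(M^{-2})\ge c_*=1/(2M^3)$, so the oscillation (maximum minus minimum) of $H_{ij}$ is at least $c_*$. Consider a time window of length at most $4w$. If neither $i$ nor any of its neighbors moves its reference, the oscillation of $\hat F_i$ in the window is $O(w)$. This includes neighbors that have not started, since their speed is bounded. If the only such move is one full turn of one neighbor, the oscillation is at least $c_*-O(w)$. The constants here depend only on $M$, so for small $w$ the threshold $c_*/2$ separates the two cases.

Node $i$ listens from local time $1$, which precedes all packets, except while it is sending. It waits until the oscillation of $\hat F_i$ over the last $2w$ exceeds $c_*/2$. This happens only when a neighbor starts a packet, and at a time $\hat\theta$ at most $2w$ after that start.

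Number the slots from zero. The window $[\hat\theta+10wn-2w,\hat\theta+10wn+2w]$ contains the whole move of slot $n$ and no other move. Hence all bits are decoded correctly. At the times $\hat\theta+10wn+5w$, $1\le n\le L_1$, the reference of the sender rests at $2\pi n/L_1$ modulo $2\pi$. For the packets $k=0,1$ of neighbor $j$, the value of $\hat F_i$ at these times is
\begin{equation*}
\Phi^k_{ij}(2\pi n/L_1)+O(\lambda).
\end{equation*}
Interpolation gives the profile up to $O(\lambda+1/L_1)$. The local arrival time of packet $0$ is $\theta_j+e_j-\theta_i$ up to $2w$. At time $\hat\theta+\lambda$ the node resumes waiting. The last move is then more than $2w$ in the past, and the next packet has not begun.

\emph{Dissemination.} Every packet carries the label of its sender. All packets with $k\le1$ end before time $2M+3$. At its local time $2M+3$, node $i$ forms a \emph{record}. It contains the node's label, $e_i$, a fresh random integer, and the label, first arrival time and two profiles of each neighbor. All real numbers are rounded.

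Every packet also carries all records known to its sender. All records exist by time $3M+3$, and each crosses an edge within time $2\ell$. Since $2M\ell<1$, strong connectivity brings all records to all nodes by time $3M+4$. Together they give $\hat D$.

\emph{Order of choices.} First choose $S$, $L_1$ and the rounding in terms of $\delta$ and $\gamma$. This fixes the number $L_2$ of bits needed, independently of $w$. Next choose $w$ so small that the data error is at most $\gamma$ and the probability~(\ref{coll}) is at most $\delta$. Finally choose $\zeta$ and apply Lemma~\ref{l1}.
\end{proof}

\subsection{Selection of the time-delays of minimal power\label{sub_select}}

The \emph{plan} $O(P)=(A_i,R_i,Q_i)_{i\le N}$ is defined by
\begin{equation}
\begin{gathered}
A_i=\varphi_1-\varphi_i+\bar\omega(\theta_i-\theta_1)\pmod{2\pi},\\
R_i=\bar\omega-\nu_i,\qquad Q_i=\omega_i-\nu_i.
\end{gathered}\label{plan}
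\end{equation}
It tells each node what to do in its own coordinates. If $y_i=A_i+R_ir$ for all $i$, every phase equals $\psi^*(\theta)=\varphi_1+\bar\omega(\theta-\theta_1)$. Moreover $v_i^*=(R_i-\alpha Q_i)/(\alpha-1)$.

For a shift $d$, let $\bar b$ be the mean of the $b_i=b_i(d)$, and let $O^d(P)$ have the components
\begin{equation}
\big(A_i+d_i-d_1+\bar b\,(\theta_i-\theta_1),\ R_i+\bar b,\ Q_i+b_i\big).\label{pland}
\end{equation}
The next lemma says that the data determine the plan up to a shift.

\begin{lemma}\label{l3}
If $P,\tilde P\in\Pi$ and $D(\tilde P)=D(P)$, then $\tilde H=H^d$ and $O(\tilde P)=O^d(P)$ for some $d$.
\end{lemma}

\begin{proof}
By connectivity, $\tilde\theta_i=\theta_i+a$ with a common $a$. Put $d_i(\theta)=\psi_i^0(\theta)-\tilde\psi_i^0(\theta+a)$. This is an affine function with slope $\nu_i-\tilde\nu_i$. Differentiating the profiles in $\chi$ gives
\begin{equation}
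\tilde H'_{ij}(\chi)=H'_{ij}\big(\chi+d_j(\theta)-d_i(\theta)\big)\label{der}
\end{equation}
at two times $\theta$ that differ by $\ell$. Hence $H'_{ij}$ is invariant under translation by $\ell[(\nu_j-\tilde\nu_j)-(\nu_i-\tilde\nu_i)]$. This number has modulus at most $4M\ell=M^{-2}$. But $H'_{ij}>0$ on $(-M^{-2},M^{-2})$. A nonzero period that small would make $H'_{ij}$ positive everywhere, which is impossible for periodic $H_{ij}$.

It follows that $\tilde\nu_i=\nu_i+\nu_0$ with a common $\nu_0$, and $d_i(\theta)=d_i-\nu_0\theta$. Integrating Eq.~(\ref{der}) gives $\tilde H=H^d$. Equality of the profiles then gives $\tilde\omega_i=\omega_i+\nu_0+b_i$. Finally, $\tilde\varphi_i=\tilde\psi_i^0(\theta_i+a)=\varphi_i-d_i+\nu_0\theta_i$. On substitution into Eq.~(\ref{plan}), $a$ and $\nu_0$ cancel and Eq.~(\ref{pland}) results.
\end{proof}

Suppose that the nodes have agreed on a plan $(\hat A_i,\hat R_i,\hat Q_i)$ from $O(\Pi)$. They \emph{execute} it as follows. At local time $4M+5$ all packets have ended. During the next unit of time node $i$ moves its reference to the line $\hat A_i+\hat R_ir$, modulo $2\pi$. The speed needed is below $\Lambda$ if $w$ is small. The node follows this line until $r=5M+6$, and then freezes its command at
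\begin{equation}
\hat v_i=(\hat R_i-\hat\alpha_i\hat Q_i)/(\hat\alpha_i-1).
\end{equation}
From then on the physical coupling keeps the phases together.

\begin{lemma}\label{l4}
Let the network obey a bound $M_1\le M$. Suppose that for $0\le\theta\le6M+6$ all targets $\psi_i^0(\theta)+\hat A_i+\hat R_i(\theta-\theta_i)$ lie within $\beta$, modulo $2\pi$, of one affine function whose slope is within $\beta$ of $\bar\omega$. Suppose also that $|\hat v_i-v_i^*|\le\beta$. If $\beta'=\beta+\zeta+\sigma$ is small enough, then $\Delta\le c_1\beta'$ from time $6M+6$ for as long as the commands stay frozen. Both $c_1$ and the required smallness depend only on $M_1$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be the deviation of $\psi_i$ from the affine function. When the first node freezes, all nodes are already on their lines. A node on its line has $|\chi_i|\le\beta'$. By Eqs.~(\ref{phase}) and (\ref{star}), a frozen node obeys
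\begin{equation}
\frac{\rmd\chi_i}{\rmd\theta}=\alpha\sum_jH_{ij}(\chi_j-\chi_i)\label{cons}
\end{equation}
up to an error $O(\beta')$ in integral form on each unit interval. The nodes freeze within time $M_1$ of each other, and $|H_{ij}(\chi)|\le M_1|\chi|$. Gronwall's inequality gives $\chi_i=O(\beta')$ when the last node freezes.

Consider an exact solution of Eq.~(\ref{cons}) whose diameter $\max\chi_i-\min\chi_i$ is at most $M_1^{-2}$. It solves a linear consensus equation with the weights $\alpha H_{ij}(\chi_j-\chi_i)/(\chi_j-\chi_i)$. On edges these lie in $[1/(2M_1^2),M_1^2]$, so the diameter does not increase. By strong connectivity, the transition matrix over unit time is stochastic with all entries at least some $\mu=\mu(M_1)>0$. The diameter therefore shrinks by the factor $1-\mu$.

Compare the actual phases with an exact solution on each unit interval. Their diameter $\Delta_n$ after $n$ intervals satisfies $\Delta_{n+1}\le(1-\mu)\Delta_n+O(\beta')$, and in between it is at most $\Delta_n+O(\beta')$. The claim follows by induction.
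\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Fix $\beta>0$. We claim that for some $\gamma>0$, and for every $\hat D$, the set
\begin{equation}
\{O(P):\ P\in\Pi,\ \|D(P)-\hat D\|\le\gamma\}\label{set}
\end{equation}
lies within $\beta$ of a list of $m$ plans from $O(\Pi)$, with repetitions allowed.

Otherwise there are counterexamples $\hat D_n$ with $\gamma_n\to0$. Their sets are nonempty, so by compactness $\hat D_n\to D(P)$ for some $P\in\Pi$ along a subsequence. Every limit of points $P_n$ with $\|D(P_n)-\hat D_n\|\le\gamma_n$ has the data $D(P)$. By Lemma~\ref{l3}, points with these data have at most $m_\cA(H)\le m$ different plans. For large $n$ the set~(\ref{set}) lies within $\beta$ of those plans, a contradiction.

Fix such a list for each of the finitely many rounded data. Run the procedure of Lemma~\ref{l2} with this $\gamma$, and with a shared integer $J$ uniform on $\{1,\dots,m\}$. All nodes execute entry $J$ of the list for $\hat D$. If the procedure succeeds, some entry is within $\beta$ of the true plan. The first such entry is determined before $J$ is drawn. Hence, with probability at least $(1-\delta)/m$, the procedure succeeds and this entry is executed.

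In that case the targets are within $(6M+7)\beta$ of $\psi^*$, and $\hat v_i-v_i^*=O(\beta+\zeta)$. Take $\beta$, $\zeta$ and $\sigma$ small and apply Lemma~\ref{l4}.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{th2}]
Each node divides its local time into stages $n=2,3,\dots$ of length $n^2+8n+7$. In stage $n$ it keeps $v_i=0$ for time $n$. It then resets its local time and its reading, and runs the procedure of Lemma~\ref{l2} with $M=n$, $\delta=2^{-n}$, $\zeta\le1/n$ and accuracy $\gamma_n$. By Lemma~\ref{l3} and compactness, $\gamma_n$ can be chosen so that $\|D(\tilde P)-D(P)\|\le2\gamma_n$ implies
\begin{equation}
\|\tilde H-H^d\|+\|O(\tilde P)-O^d(P)\|\le n^{-2}\label{near}
\end{equation}
for some shift $d$.

Among the points $\tilde P\in\Pi$ with $\|D(\tilde P)-\hat D\|\le\gamma_n$, the nodes select one whose array lies in $\cN_k$ with the least possible $k$. They all use the same fixed selection. They execute its plan and keep the frozen commands to the end of the stage.

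The true network obeys some bound $M_1$. For $n\ge M_1$, the initial pause ensures that every node has left the previous stage before any node starts the procedure. Thus Lemma~\ref{l2} applies. By the Borel--Cantelli lemma, almost surely it succeeds in all late stages.

In such a stage the true point is a candidate, so the selected array lies in the compact set $\cA\cap\cN_{M_1}$. Let $d^{(n)}$ be the shift from Eq.~(\ref{near}), written in a fixed numbering of the nodes. Every limit point $d$ of these shifts has $H^d\in\cA$. Since $m_\cA(H)=1$, we get $d^{(n)}\to0$, and so $b_i(d^{(n)})\to0$.

By Eqs.~(\ref{pland}) and (\ref{near}), the targets in stage $n$ are
\begin{equation*}
\psi^*(\theta)+\bar b\,(\theta-\theta_1)+d_i^{(n)}-d_1^{(n)}+O(1/n)
\end{equation*}
for $0\le\theta\le6n+6$, with time counted within the stage after the pause. Also $\hat v_i\to v_i^*$. Lemma~\ref{l4} therefore applies with $\beta\to0$ and a fixed constant $c_1$. The time in stage $n$ that it does not cover is $O(n)$, and these times form a set of density zero.
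\end{proof}

\section{Examples\label{sec_ex}}

If $\cA$ is the class of all arrays, every small shift is admissible and $m_\cA(H)=\infty$. Some structural knowledge is therefore necessary. The two examples show how little can suffice. Arrays with $m_\cA(H)=1$ are covered by Theorem~\ref{th2}. Any compact class made of such arrays is covered by Theorems~\ref{th1} and \ref{th3} with $m=1$.

\subsection{Undirected networks with link-dependent coupling}

Reference~\cite{NR} assumes $H_{ij}=a_{ij}h_{ij}$ with $a_{ij}=a_{ji}$ and a common value of $h'_{ij}(0)$. This is the class $\mathcal S$ of arrays with $H'_{ij}(0)=H'_{ji}(0)$, and with no other relation between the entries. Recall that a bridge is a link that lies on no cycle of the undirected graph.

\begin{proposition}
Let $H\in\mathcal S$ have a graph without bridges. For each link $e$ choose an orientation $(i,j)$, and add to $H_{ij}$ the function
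\begin{equation*}
\mu_e(1-\cos\chi)+\mu'_e\big(\sin\chi-\tfrac12\sin2\chi\big).
\end{equation*}
For Lebesgue almost all $(\mu_e,\mu_e')_e$, the resulting array has $m_{\mathcal S}=1$. On every connected graph with a bridge, $m_{\mathcal S}\ge2$ on a nonempty $C^1$-open set of arrays in $\mathcal S$.
\end{proposition}

\begin{proof}
The added function and its derivative vanish at zero, so the array stays in $\mathcal S$. For an admissible shift, $\chi_e=d_j-d_i$ must satisfy
\begin{multline}
H'_{ij}(\chi_e)-H'_{ji}(-\chi_e)+\mu_e\sin\chi_e\\+\mu_e'(\cos\chi_e-\cos2\chi_e)=0.\label{link}
\end{multline}
If $d\ne0$, some link has $\chi_e\ne0$, and this link lies on a cycle. Let $k$ be the number of nonzero $\chi_e$ on the cycle. Their signed sum is zero modulo $2\pi$, so they range over a manifold of dimension $k-1$.

For $\chi_e\ne0$ the coefficients of $\mu_e$ and $\mu_e'$ in Eq.~(\ref{link}) do not both vanish. On each of the $k$ links, one parameter is thus a locally Lipschitz function of $\chi_e$ and the other parameter. If there are $L$ links in all, the exceptional parameters lie in finitely many locally Lipschitz images of manifolds of dimension $(2L-k)+(k-1)=2L-1$. They have measure zero.

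On a bridge take $H_{ij}=\sin2\chi+1-\cos\chi$ and $H_{ji}=\sin2\chi$. Then $H'_{ij}(\chi)-H'_{ji}(-\chi)=\sin\chi$ changes sign at $\pi$, where $H'_{ij}=2$. For every $C^1$-close array this difference has a zero $\chi_0$ near $\pi$ with $H'_{ij}(\chi_0)>0$. The shift equal to $\chi_0$ on the side of $j$ and to $0$ on the side of $i$ is admissible.
\end{proof}

\subsection{Networks with a common unknown coupling function}

Let $\mathcal C$ be the class of arrays $H_{ij}=a_{ij}h$, with unknown weights $a_{ij}\ge0$ and an unknown function $h$. The graph may be directed. Let $q$ be the greatest common divisor of the lengths of its directed cycles. This number also governs zero-lag synchrony in delay-coupled chaotic networks~\cite{kanter}.

\begin{proposition}
If $h$ has least period $2\pi$, then $m_{\mathcal C}(H)\le q$. Equality holds for $h=\sin q\chi+\frac12\sin\chi$.
\end{proposition}

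\begin{proof}
If $H^d\in\mathcal C$, the functions $h'(\chi+d_j-d_i)$ on the edges are positive multiples of one another. They have equal $L^2$ norms, so they coincide. Since $h'$ also has least period $2\pi$, the difference $d_j-d_i$ has one value $\chi_0$ on all edges. Summing around cycles gives $q\chi_0=0$ modulo $2\pi$. As $\chi_0$ determines $d$, there are at most $q$ shifts.

Conversely, the nodes split into $q$ groups that the edges traverse cyclically. Hence every multiple $\chi_0$ of $2\pi/q$ arises from some shift. For the stated function $h'(\chi_0)\ge q-\frac12>0$, so all these shifts are admissible.
\end{proof}

For an undirected graph, $q=1$ if there is an odd cycle and $q=2$ otherwise. Two oscillators may thus be unable to tell in-phase from anti-phase motion, while three oscillators in a triangle with the same coupling function can.

\section{Conclusions\label{sec_concl}}

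We determined when controllers that observe only their own phase can tune the delays for in-phase synchronization. For the phase model of a strongly connected network with attractive diffusive coupling, the answer depends only on the number of phase shifts that the prior knowledge fails to exclude. The weakness of the coupling, the initial phases, the clock errors and the sign of $KC$ are not obstacles. When parameter bounds are known, the tuning ends in finite time, and on success it leaves ordinary delayed feedback near its minimal power.

The results establish what is possible, and the rule is not optimized for practice. It uses fast phase excursions and accurate readings, and the admissible $\sigma$ and $\varepsilon$ come from compactness arguments. The negative statements and Theorem~\ref{th2} concern the phase model only. It remains open whether $1/m$ is still attainable under a fixed bound on the commands and a fixed level of noise.

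\appendix*
\section{Phase reduction with an error bound}

The formal reduction is due to Refs.~\cite{physd12,nov15,NR}. Theorem~\ref{th3} needs a version that allows switching delays and holds for all times. We use standard Floquet theory for delay equations~\cite{hale}, with histories of length $2T$ in the maximum norm.

\begin{lemma}\label{l5}
Under the assumptions of Theorem~\ref{th3}, let the commands be piecewise constant, with fixed bounds on their size and number of switches. For small $\varepsilon$ there are continuous phases such that
\begin{equation*}
\mathbf x_i(t)=\bxi\big(t+\psi_i(\varepsilon t)/\Omega\big)+O(\varepsilon)\qquad(t\ge0).
\end{equation*}
They satisfy the integral form of Eq.~(\ref{phase}) up to $O(\varepsilon)$ on every slow interval of length at most one. The constants are uniform in time, commands and initial phases.
\end{lemma}

\begin{proof}
Put $\mathbf A=D_1\mathbf f(\bxi,0)$, so that $\dot{\mathbf z}=-\mathbf A^{\top}\mathbf z$. For the equation
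\begin{equation}
\dot\bet=\mathbf A\bet+K\mathbf B\left[\bet(t-T)-\bet(t)\right]+\mathbf r(t)\label{lin}
\end{equation}
define
\begin{equation*}
I_t[\bet]=\mathbf z^{\top}(t)\bet(t)+K\int_{t-T}^t\mathbf z^{\top}\mathbf B\bet\,\rmd t'.
\end{equation*}
Differentiation gives $\rmd I_t/\rmd t=\mathbf z^{\top}\mathbf r$, and $I_t[\dot\bxi]=1/\alpha$. For $\mathbf r=\mathbf 0$ the functional is conserved, so it vanishes on the stable subspace. That subspace has codimension one, and hence equals the kernel of $I_t$. Choose an integer $k\ge2$ such that evolution over time $kT$ reduces norms on this kernel by a factor of at least $4$, for every initial time.

Divide time into blocks of length $kT$. We show by induction that at the start of each block the history of $\mathbf x_i$ has the form $\bxi(\cdot+\psi_i/\Omega)+\bet_i$ with
\begin{equation}
I[\bet_i]=0,\quad\|\bet_i\|\le B_0\varepsilon,\quad\operatorname{Lip}\bet_i\le B_1\varepsilon.\label{ind}
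\end{equation}
Here the periodic coefficients for node $i$ are shifted in time by $\psi_i/\Omega$. Since $I[\dot\bxi]\neq0$, the implicit function theorem gives Eq.~(\ref{ind}) initially, for large $B_0$ and $B_1$.

Keep $\psi_i$ fixed during a block. By Eq.~(\ref{tau}), $\dot\bet_i=O(\|\bet_i\|+\varepsilon)$. By Gronwall's inequality, $\bet_i$ and its Lipschitz constant on the block are $O(\varepsilon)$, with constants independent of $B_1$. Together with Eq.~(\ref{ind}) this gives $\bet_i(t-\tau_i)-\bet_i(t-T)=O(\varepsilon^2)$. Taylor expansion of Eq.~(\ref{full}) now yields Eq.~(\ref{lin}) with
\begin{equation*}
\mathbf r=\varepsilon\Big[\mathbf p_i+\sum_j\mathbf G_{ij}-\frac{KT}\Omega(v_i-\nu_i)\mathbf B\dot\bxi\Big]+O(\varepsilon^2),
\end{equation*}
where all terms are evaluated on the shifted cycles.

At the end of the block write $\bet_i=\alpha I[\bet_i]\dot\bxi+\bet_i^{\rm s}$. Variation of constants gives
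\begin{equation*}
\|\bet_i^{\rm s}\|\le B_0\varepsilon/4+c_2\varepsilon+O(\varepsilon^2),
\end{equation*}
with $c_2$ independent of $B_0$ and $B_1$. Increasing $\psi_i$ by $\Omega\alpha I[\bet_i]+O(\varepsilon^2)$ restores $I=0$ and leaves the deviation $\bet_i^{\rm s}+O(\varepsilon^2)$. The new history lies inside the block, since $k\ge2$. Choosing $B_0\ge4c_2$, then $B_1$ large, and then $\varepsilon$ small closes the induction.

On a block without a switch, Eq.~(\ref{coeff}) shows that the increment of $\psi_i$ is
\begin{equation*}
\varepsilon kT\alpha\Big[\omega_i+\sum_jH_{ij}(\psi_j-\psi_i)-KC(v_i-\nu_i)\Big]+O(\varepsilon^2).
\end{equation*}
Since $\alpha KC=1-\alpha$, this is an Euler step for Eq.~(\ref{phase}). A slow interval of length one contains $O(1/\varepsilon)$ blocks. A bounded number of blocks contain a switch, and each of those contributes an error $O(\varepsilon)$. Linear interpolation of the phases completes the proof.
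\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Lemma~\ref{l5} applies to all commands that the rule can produce. The first Fourier coefficient of $g(\bxi)$ is nonzero, so the measured phase increment equals the quantity~(\ref{read}) up to $O(\varepsilon)$. Until the commands freeze, the local slow clocks differ from $\theta-\theta_i$ by $O(\varepsilon)$. This moves a bounded number of sampling and switching times by $O(\varepsilon)$, which adds errors of the same order.

For small $\varepsilon$ the phases therefore solve the closed-loop model~(\ref{phase}) with errors of size $\sigma$, and the data are still measured before $J$ is drawn. The conclusion of Theorem~\ref{th1}(a) holds for these phases. Lemma~\ref{l5} and Eqs.~(\ref{tau}) and (\ref{star}) turn it into the stated bounds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{pikov} A. Pikovsky, M. Rosenblum, and J. Kurths, \textit{Synchronization: A Universal Concept in Nonlinear Sciences} (Cambridge University Press, 2001).
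\bibitem{kura} Y. Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence} (Springer, 1984).
\bibitem{pyr92} K. Pyragas, Phys. Lett. A \textbf{170}, 421 (1992).
\bibitem{physd12} V. Novi\v{c}enko and K. Pyragas, Physica D \textbf{241}, 1090 (2012).
\bibitem{kot12} K. Kotani \textit{et al.}, Phys. Rev. Lett. \textbf{109}, 044101 (2012).
\bibitem{nov15} V. Novi\v{c}enko, Phys. Rev. E \textbf{92}, 022919 (2015).
\bibitem{NR} V. Novi\v{c}enko and I. Ratas, \textit{In-phase synchronization in complex oscillator networks by adaptive delayed feedback control}, arXiv:1804.04146.
\bibitem{pyr11} V. Pyragas and K. Pyragas, Phys. Lett. A \textbf{375}, 3866 (2011).
\bibitem{mallada} E. Mallada, R. A. Freeman, and A. Tang, \textit{Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology}, arXiv:1405.6467.
\bibitem{mariano} S. Mariano, R. Bertollo, R. Postoyan, and L. Zaccarian, \textit{Hybrid coupling rules for leaderless heterogeneous oscillators: uniform global asymptotic and finite-time synchronization}, arXiv:2308.13155.
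\bibitem{kobayashi} H. Kobayashi, H. Hanafusa, and T. Yoshikawa, IEEE Trans. Autom. Control \textbf{23}, 182 (1978).
\bibitem{chen} G. Chen and D. G\"und\"uz, \textit{The control plant as a communication channel: implicit communication for decentralized LQG control}, arXiv:2605.01903.
\bibitem{abramson} N. Abramson, in \textit{Proc. AFIPS Fall Joint Computer Conference} (1970), p.~281.
\bibitem{miyazaki} J. Miyazaki and S. Kinoshita, Phys. Rev. Lett. \textbf{96}, 194101 (2006).
\bibitem{lundelius} J. Lundelius and N. Lynch, Inf. Control \textbf{62}, 190 (1984).
\bibitem{freris} N. M. Freris, S. R. Graham, and P. R. Kumar, IEEE Trans. Autom. Control \textbf{56}, 1352 (2011).
\bibitem{luecken} L. L\"ucken, J. P. Pade, K. Knauer, and S. Yanchuk, EPL \textbf{103}, 10006 (2013).
\bibitem{hooton} E. W. Hooton and A. Amann, Phys. Rev. Lett. \textbf{109}, 154101 (2012).
\bibitem{kanter} I. Kanter, M. Zigzag, A. Englert, F. Geissler, and W. Kinzel, EPL \textbf{93}, 60003 (2011).
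\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel, \textit{Introduction to Functional Differential Equations} (Springer, 1993).
\end{thebibliography}

\end{document}
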